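# Joint cumulants set the speed of optimal decisions in Poisson populations with unreliable interactions of bounded order

Claude

*Autonomous unpublished manuscript*

**Abstract.** How quickly can a decision be made from a correlated neural population, and what computation does it take? We study Poisson cluster spike trains in which each correlating event has at most $k$ spikes, each failing independently with probability at least $q>0$. Tuning, correlations between pools, and spike timing within events are arbitrary. We prove that the squared Hellinger distance between the responses to two stimuli is comparable to $\min(1,D)$. Here $D$ sums, over spike patterns, the squared change in the joint cumulant divided by the frequency of the pattern. The constants depend only on $k$ and $q$, and not on population size, firing rates or observation time. For stationary activity and fixed accuracy, the optimal mean decision time is comparable to the time at which $D$ reaches one, and an explicit sum of coincidence detectors attains this order. A version for Fisher information holds at all orders when the mean event size is bounded. Finally, we add population-wide events of any form, with all events of bounded duration. If these occur at a bounded rate, then for weak stimuli the value of $D$ for the remaining events determines whether performance saturates with population size.

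## 1 Introduction

Sensory decisions are based on neurons whose spikes are variable and correlated. For two pools of independent Poisson cells, the Sequential Probability Ratio Test (SPRT) amounts to integrating spikes to a bound, and decision time falls inversely with pool size [1]. Correlations can end this improvement [2]. Their effect on linear readouts is well understood [3], but nonlinear readouts can do much better [4,5].

Cain and Shea-Brown [6] showed that pairwise statistics do not settle the matter. They compared the additive (SIP) and subtractive (MIP) models of [7], which have equal rates and pairwise correlations. The ideal observer is hardly slowed in the first model and is strongly slowed in the second. They conjectured that joint cumulants provide a signature of such effects in more general populations. They also posed two extensions, to tuning curves and to temporally jittered events.

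The obstacle is that events spread over time overlap. The likelihood then sums over every way of dividing the observed spikes among events, and that sum couples the whole population. Series expansions of information avoid the problem when the population fires few spikes in the window [8]. Decisions, however, are usually based on many spikes. For Gaussian responses there are two-sided bounds on discriminability that are uniform in dimension [9], and upper bounds are known for certain symmetric Poisson models with planted cliques [10]. We know of no earlier two-sided bound of this kind for general Poisson cluster processes.

We pose two questions. First, can the speed of the ideal observer be read from the joint cumulants, uniformly in population size? Second, does the observer need to work out which spikes belong to which event?

For events of bounded order with unreliable spikes, we answer both up to constant factors. One explicit sum over cumulants gives the optimal decision time, and counting coincidences suffices. We then add population-wide events of bounded rate and duration, which brings in SIP and MIP. For weak stimuli this gives a necessary and sufficient condition for saturation. It also shows that the particular signature proposed in [6], the decay of cumulants with their order, does not predict saturation.

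## 2 Models of correlated spiking and decision making

### 2.1 Sources, events, and the decision task

A *spike* is a pair $x=(\text{neuron},\text{time})$, where the neuron may belong to either pool. A *pattern* is a finite multiset of spikes. We write $|A|$ for the size of a pattern and $A+B$ for superposition. A sum over $B\subseteq A$ has $2^{|A|}$ terms.

A *source* is a finite list of candidate spikes $x_1,\dots,x_n$ with transmission probabilities $p_1,\dots,p_n$. Under each hypothesis $H_\pm$, sources occur as a Poisson process with an arbitrary $\sigma$-finite intensity. Candidates are transmitted independently, and the transmitted spikes of one source form an *event*. The observer sees the superposition $Y$ of all events in a window $[0,T)$. We assume that its expected size is finite. The nonempty events, restricted to the window, then form a Poisson process with finite intensity $\nu_\pm$. We write $P_\pm$ for the law of $Y$.

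The source intensity encodes tuning, connectivity and any joint law of spike delays. If no source has two candidates in one neuron, each neuron is exactly Poisson. Related constructions appear in [11–14].

We call the population *local*, with parameters $q>0$ and $\mu<\infty$, if every source satisfies
$$p_i\le 1-q\quad\text{for all } i,\qquad \sum_i p_i\le\mu. \tag{1}$$
No spatial structure is implied. The population has *order at most $k$* if, in addition, $n\le k$. In that case we take $\mu=k$. It is *stationary* if both source intensities are invariant under time shifts.

A decision rule observes spikes from time zero, stops, and chooses a hypothesis. The hypotheses are equally likely. For $0<\varepsilon<1/2$, let $DT(\varepsilon)$ be the infimum of the mean decision time over all rules whose fraction of correct choices is at least $1-\varepsilon$.

We use the total variation distance $TV$ and the Hellinger distance $H$, with $H^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$. They satisfy $H^2/2\le TV\le H$.

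### 2.2 Joint cumulants and the cumulant distance

Write $\nu_\pm=\nu\pm\nu'$, and put $\nu_s=\nu+s\nu'$ for $-1\le s\le1$. In the moving dots task, $s=0$ corresponds to zero coherence. The cumulant measure $\kappa$ and the moment measure $m$ at $s=0$ are defined by
$$\int v\,d\kappa=\int\sum_{\emptyset\ne B\subseteq A}v(B)\,\nu(dA),\qquad \int v\,dm=E\sum_{B\subseteq Y}v(B). \tag{2}$$
These are the usual factorial cumulants and moments. For distinct neurons, $\kappa$ gives the joint cumulants considered in [6]. Define $\kappa'$ in the same way from $\nu'$. Since $|\kappa'|\le\kappa\le m$, the density
$$u=d\kappa'/dm$$
exists, with $|u|\le1$ and $u(\emptyset)=0$. The *cumulant distance* is
$$D=\sum_{j\ge1}D_j,\qquad D_j=\int_{|B|=j}u^2\,dm. \tag{3}$$
When densities exist, this reads
$$D_j=\frac1{j!}\int\frac{\kappa'(x_1,\dots,x_j)^2}{m(x_1,\dots,x_j)}\,dx_1\cdots dx_j,$$
where integration includes summation over neurons. The denominator counts chance coincidences as well as true ones. For example, $m(x,y)=\lambda(x)\lambda(y)+\kappa(x,y)$, where $\lambda$ is the firing rate. We write $D(T)$ when the window matters.

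### 2.3 The case of independent neurons

Take two pools of $N$ independent cells, whose rates $\lambda_p$ and $\lambda_n$ are exchanged by the hypothesis. Then
$$D=D_1=NT\frac{(\lambda_p-\lambda_n)^2}{\lambda_p+\lambda_n}.$$
For weak signals this is asymptotic to half the mean SPRT increment $NT(\lambda_p-\lambda_n)\log(\lambda_p/\lambda_n)$. We next show that $D$ keeps this role in correlated populations.

## 3 Local events and decision making performance

### 3.1 Weak signals

A *readout of degree $d$* is a function $F(Y)=\sum_{B\subseteq Y,\,|B|\le d}w(B)$ with bounded weights $w$. Degree one is weighted spike integration. Let $I_d$ be the supremum of $(\partial_sE_sF)^2/\operatorname{Var}F$ at $s=0$ over these readouts. Let $I_\infty$ be the full Fisher information at $s=0$.

**Theorem 1.** *Consider a local population of any order, and set*
$$L=\inf_{0<t<1}\frac{e^{\mu/(tq)}}{(1-t)q}.$$
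*For every $d=1,2,\dots,\infty$,*
$$\sum_{j\le d}L^{-j}D_j\;\le\; I_d\;\le\;\sum_{j\le d}L^{j}D_j. \tag{4}$$

The number of neurons, their rates and the window length do not enter $L$. For small $\mu$ we may take $q=1-\mu$ and $t=\sqrt\mu$, which gives $L=1+O(\sqrt\mu)$. At unbounded order the upper series may diverge. At order at most $k$, both $I_k$ and $I_\infty$ lie within a factor $L^k$ of $D$.

This is our first main result: *at bounded order, cumulants determine the full Fisher information up to a constant factor.*

### 3.2 Signals of any strength

The next result places no restriction on how the hypotheses differ. An event may be possible under only one of them.

**Theorem 2.** *Consider a local population of order at most $k$.*

*(a) There are $c,C>0$, depending only on $k$ and $q$, such that*
$$c\min(1,D)\le H^2\le C\min(1,D). \tag{5}$$

*(b) Suppose the population is stationary and $D(T)$ is not identically zero. Let $T_*=\sup\{T:D(T)\le1\}$. There are $c,C>0$, depending only on $k,q,\varepsilon$, such that*
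$$c\,T_*\le DT(\varepsilon)\le C\,T_*. \tag{6}$$
*The upper bound is attained by taking the sign of a readout of degree at most $k$ at a fixed time.*

The lower bound in (6) covers every sequential rule, including those that use the exact likelihood. This is our second main result: *the ideal observer needs the time it takes the cumulant distance to reach one, up to a constant factor.*

The function $D(T)$ is superadditive (Appendix B.3). Hence, along a sequence of such populations with common $k$ and $q$, decision time stays bounded away from zero exactly when $D(T)$ stays bounded for some $T>0$.

### 3.3 Two examples

**A jittered synchrony code.** Let each of $N$ neurons fire at rate $\lambda$ under both hypotheses and have $K$ partners. Each pair of partners fires joint events at rate $\beta\lambda(1\pm\Delta)/K$, with a lag uniform on $[-\sigma,\sigma]$. All other spikes are private. For $\beta\le1/4$ and $\Delta\le1$, this can be generated with $k=2$ and $q=1/2$. For $T\ge\sigma$,
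$$D(T)=\Big(T-\frac\sigma2\Big)\frac{N\beta^2\lambda\Delta^2}{2(\beta+2K\lambda\sigma)}.$$
Therefore
$$DT(\varepsilon)\asymp\frac{\beta+2K\lambda\sigma}{N\beta^2\lambda\Delta^2}$$
whenever the right side exceeds $\sigma$, with constants depending only on $\varepsilon$. With few partners, decision time falls like $1/N$ in this range. With $K$ proportional to $N$, it saturates for every readout.

**The role of the assumptions.** Arrange $k^2$ neurons in a square, with $k\ge2$. Place all candidates at one instant, with transmission probability $p=1-q$. Each row is a source of intensity $r$. Let $S$ be the first column. Under $H_+$, add a source of intensity $z$ for each nonempty $B\subseteq S$ with $k-|B|$ even. Under $H_-$, do the same for $k-|B|$ odd.

Then $\kappa'$ has mass $zp^k/2$ at $S$ and vanishes elsewhere. As $z\to0$ and then $r\to0$,
$$m(S)\sim(rp)^k,\qquad P_\pm(Y=S)\sim(rp)^kq^{k(k-1)},\qquad P_+(Y=S)-P_-(Y=S)\sim zp^k.$$
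The power of $q$ appears because all other candidates in the rows must fail. Thus $H^2$ and $I_\infty$ are at least $(1-o(1))q^{-k(k-1)}D$, while $I_{k-1}=0$.

So unreliability cannot be dropped, and degree $k$ can be necessary. For fixed $q$, the upper constant in (5) must also grow exponentially in $k^2$.

## 4 Population-wide events and decision making performance

### 4.1 A criterion for saturation

In SIP and MIP, a single event recruits a fixed fraction of a pool. To include such events, consider a stationary population made of two independent parts:

- The *local part* satisfies (1) and has order at most $k$.
- The *global part* is a Poisson process of events of arbitrary size and internal structure. Its total rate is at most $\Gamma/\tau$ under each hypothesis.

In both parts, the spikes of an event lie within time $\tau$ after its start. The stimulus modulates event rates by at most a fraction $\Delta>0$, so that $|\nu'|\le\Delta\nu$ in each part. Let $\bar D$ be the cumulant distance $D(2\tau)$ of the local part alone.

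**Theorem 3.** *There are $\Delta_0,c,C>0$, depending only on $k,q,\Gamma,\varepsilon$, such that for $\Delta\le\Delta_0$:*

*(a) $DT(\varepsilon)\ge c\tau/(\bar D+\Delta^2)$.*

*(b) If $\bar D\ge C\Delta^2$, then $DT(\varepsilon)\le C\tau/\min(1,\bar D)$.*

*Consequently, along any sequence of such populations with fixed $k,q,\Gamma$ and with $\Delta\to0$,*
$$\frac{DT(\varepsilon)}{\tau/\Delta^2}\to0\quad\Longleftrightarrow\quad\frac{\bar D}{\Delta^2}\to\infty. \tag{7}$$

The scale $\tau/\Delta^2$ is the decision time for one Poisson neuron that fires about once per $\tau$. Thus (7) says when a population does unboundedly better than a single cell. This is our third main result: *for weak stimuli, global events of bounded rate and duration cannot cause saturation when the local events carry unbounded information.*

The bound in (a) is also attained in the saturated regime, under a mild condition. Suppose some observation in a window of length $2\tau$ differs in probability by at least a fixed multiple of $\Delta$ between the hypotheses. Counting its occurrences, as in Appendix C.2, gives $DT(\varepsilon)=O(\tau/\Delta^2)$.

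### 4.2 The additive and subtractive models

Take two pools of $N$ cells with rates $\lambda(1\pm\Delta)$ and pairwise correlation $\rho\in(0,1)$. Suppose a fraction $\beta$ of spikes is private and the rest come from global events. Then
$$\bar D=4\beta N\lambda\tau\Delta^2.$$
For SIP, $\beta=1-\rho$, and there is no saturation. For MIP, $\beta=0$, and performance saturates. This recovers the contrast found in [6].

The cumulants of SIP are constant from order two on, while those of MIP decay geometrically. That association can be reversed at the same $\rho$.

- Combine a private fraction $0<\beta<1-\rho$ with MIP events of transmission probability $x=\rho/(1-\beta)$. The cumulant rates $(1-\beta)\lambda x^{j-1}$, $j\ge2$, decay geometrically. Performance does not saturate.
- Use no private spikes. Draw a fraction $0<w<\rho$ of spikes from whole-pool events, and the rest from MIP events with $w+(1-w)x=\rho$. The cumulant rates tend to $w\lambda>0$. Performance saturates.

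The informative signature is therefore the cumulant distance of the local events.

## 5 Nonlinear computations and near-optimal performance

We now describe the readout in Theorem 2. Let $*$ denote convolution of measures under superposition of patterns, and write $e^\alpha=\sum_r\alpha^{*r}/r!$. For a bounded function $v$ supported on patterns of bounded size, define
$$W_v(Y)=\sum_{B\subseteq Y}\int v(B+B')\,e^{-\kappa}(dB'). \tag{8}$$
This is an Appell, or Wick, polynomial [15]. Let $u_j$ be the restriction of $u$ to patterns of size $j$. The rule in Theorem 2 takes the sign of $W_{u_j}$ for a suitable $j\le k$.

For $j=1$, this integrates spikes with weights $\lambda'/\lambda$. For $j=2$, it is
$$\sum_{\{x,y\}\subseteq Y}u(x,y)-\sum_{x\in Y}\int u(x,y)\lambda(y)\,dy+\text{constant}.$$
It counts coincidences and subtracts those expected by chance. The weight $u(B)$ depends only on the statistics of $B$. No covariance matrix is inverted, and no spike is assigned to an event.

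Theorem 1 also identifies when the nonlinearity is needed. For local populations with fixed $k$ and $q$, degree $d$ retains a fixed fraction of the Fisher information exactly when $D_1+\dots+D_d$ is a fixed fraction of $D$.

## 6 Discussion

For local populations of bounded order, cumulants determine both the optimal speed of a decision and a computation that attains it, up to constants. This holds for arbitrary tuning and jitter. It also holds when events overlap heavily, with no small parameter.

The main step is a lower bound on the variance of an arbitrary readout. Transmission failures ensure that any part of an event can occur without the rest, which limits how far a readout can cancel its responses to different patterns. Expansions in the underlying independent variables have been used to bound low-degree estimators [16,17]. Here the bound applies to every readout, because the stimulus changes only cumulants of bounded order.

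The results have clear limits. They do not give the exact speed-accuracy curve, and their constants deteriorate quickly with $k$ and $\Gamma$. They assume Poisson sources with known statistics. The rule in Theorem 3 uses the law of the global events and need not be a polynomial. Finally, we obtain no uniform formula when events grow in size and in total rate together.

## Appendix A. The variance of a readout

We use the algebra of patterns developed in [18]. The unit for convolution, written $1$, is the point mass at $\emptyset$. The law of $Y$ is $e^{\nu-|\nu|1}$, where $|\nu|$ is the total mass. The map sending a pattern to the sum of point masses at its subpatterns respects convolution. Hence
$$m=e^\kappa.$$
By (1) and the finite expected spike count, $\int z^{|A|}\nu(dA)<\infty$ for every $z>0$. In particular, polynomial readouts have all moments.

For a bounded or polynomial readout $F$, define its *coefficient function* $g$ by Möbius inversion of
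$$E\,F(Y+A)=\sum_{B\subseteq A}g(B).$$
Then $g(\emptyset)=EF$. If $F$ has degree $d$, then $g$ vanishes above size $d$. Write $g_s$ for the coefficient function under $\nu_s$. Differentiating the law of $Y$ gives
$$\partial_sE_sF=\int E_s[F(Y+A)-F(Y)]\,\nu'(dA)=\int g_s\,d\kappa'. \tag{9}$$

From (8),
$$W_v(Y+A)=\sum_{B\subseteq A}W_{v(B+\cdot)}(Y). \tag{10}$$
The moment measure under $\nu_s$ is $e^{\kappa+s\kappa'}$. So the coefficient function of $W_v$ is
$$g_s(B)=\int v(B+B')\,e^{s\kappa'}(dB'). \tag{11}$$

Let $\nabla_AF(Y)=F(Y+A)-F(Y)$. We use two results of Last and Penrose [19]. Every square-integrable functional of a Poisson process with intensity $\nu$ satisfies
$$\operatorname{Var}F=\sum_{r\ge1}\frac1{r!}\int\big(E\nabla_{A_1}\cdots\nabla_{A_r}F\big)^2d\nu^r,\qquad \operatorname{Var}F\le E\int(\nabla_AF)^2\,\nu(dA). \tag{12}$$

### A.1 A two-sided bound

**Lemma 1.** *For a local population and a bounded or polynomial readout,*
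$$\int_{B\ne\emptyset}L^{-|B|}g^2\,dm\le\operatorname{Var}F\le\int_{B\ne\emptyset}L^{|B|}g^2\,dm.$$

*Proof.* Fix $0<t<1$ and put $\theta=(1-t)q$. Let $\xi$ be Bernoulli with mean $0<p\le1-q$, and set
$$Q(a,b)=E(a+b\xi)^2=(a+pb)^2+p(1-p)b^2.$$
We claim that
$$e^{-p/(tq)}(a^2+\theta pb^2)\le Q(a,b)\le e^{p/(tq)}(a^2+\theta^{-1}pb^2). \tag{13}$$
The upper bound follows from $2ab\le a^2/t+tb^2$ and $1+t\le1/\theta$. For the lower bound, put $h=p/(t(1-p))$. Writing $a=(a+pb)-pb$ gives
$$a^2\le(1+h)\big[(a+pb)^2+tp(1-p)b^2\big].$$
Add $\theta pb^2\le(1-t)p(1-p)b^2$, and use $1+h\le e^{p/(tq)}$.

Now fix a source, with transmission indicators $\xi_i$. The Gram matrix of the monomials $\prod_{i\in B}\xi_i$ is the tensor product of the $2\times2$ matrices of the forms $Q$. Tensor products preserve inequalities between positive semidefinite matrices. Apply this to (13), use $\sum p_i\le\mu$, and integrate over sources. Since every nonempty pattern has $|B|\ge1$, optimizing over $t$ gives
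$$\int L^{-|B|}v^2\,d\kappa\le\int\Big(\sum_{\emptyset\ne B\subseteq A}v(B)\Big)^2\nu(dA)\le\int L^{|B|}v^2\,d\kappa. \tag{14}$$

By inclusion–exclusion,
$$E\nabla_{A_1}\cdots\nabla_{A_r}F=\sum_{\emptyset\ne B_i\subseteq A_i}g(B_1+\dots+B_r).$$
Apply (14) in each variable in turn. The $r$th term of (12) then lies between the two quantities $\frac1{r!}\int L^{\mp|B|}g^2\,d\kappa^{*r}$. Sum over $r$ and use $m=e^\kappa$. ∎

### A.2 Proof of Theorem 1

By (9), Cauchy–Schwarz and Lemma 1, a readout of degree $d$ satisfies
$$(\partial_sE_sF)^2\big|_{s=0}=\Big(\int gu\,dm\Big)^2\le\operatorname{Var}F\sum_{j\le d}L^jD_j.$$
For bounded $F$, the same holds with $d=\infty$. Since $|\nu'|\le\nu$, the event process has a square-integrable score, and therefore so does $Y$. Hence $I_\infty$ is the supremum of $(\partial_sE_sF)^2/\operatorname{Var}F$ over bounded $F$. This proves the upper bounds.

For finite $d$, take $F=W_v$ with $v=\sum_{j\le d}L^{-j}u_j$. By (11), $g=v$. The derivative in (9) equals $\sum_{j\le d}L^{-j}D_j$, and Lemma 1 bounds the variance by the same sum. This proves the lower bound. The case $d=\infty$ follows from $I_\infty\ge I_d$. ∎

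## Appendix B. Proof of Theorem 2

Constants depend only on $k$ and $q$ unless stated otherwise. All comparisons of measures concern patterns of size at most $k$. Such a pattern is a sum of at most $k$ nonempty ones. Thus the moment measures $m_\pm$ under $H_\pm$ satisfy
$$m_\pm\le e^{2\kappa}=m*m\le2^km. \tag{15}$$

### B.1 Upper bound on the Hellinger distance

We will integrate the Fisher information along $\nu_s$. Near $s=\pm1$, the moment measure can be much smaller than $m$, so we first add a few extra events.

Let $\eta=u^2m$, a measure of total mass $D$. For every $s$, add sources whose candidate patterns have intensity $\eta$ and whose transmission probabilities are $1/2$. This changes each $P_\pm$ by at most $D$ in total variation, and hence by at most $\sqrt{2D}$ in Hellinger distance. The new populations have order at most $k$ and failure probabilities at least $\min(q,1/2)$. Their cumulant measures satisfy
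$$\tilde\kappa_s\ge\kappa+s\kappa'+2^{-k}\eta.$$

Let $\tilde m_s=e^{\tilde\kappa_s}$ and $R=2^{k+2}$. We claim that, on patterns of size $1\le j\le k$,
$$m\le R^{2j-1}\tilde m_s\qquad(-1\le s\le1). \tag{16}$$
Since $|\kappa'|=|u|m\le(m+\eta)/2$, we have $\kappa\le2^k\tilde\kappa_s+m/2$. Comparing power series gives $m-1\le\kappa+(m-1)^{*2}$. Therefore, on nonempty patterns,
$$m\le2^{k+1}\tilde m_s+2(m-1)^{*2}.$$
At size $j$, the last convolution involves only sizes between $1$ and $j-1$. By induction it is at most $R^{2j-2}\tilde m_s^{*2}\le2^kR^{2j-2}\tilde m_s$. This proves (16).

Equations (9) and (16), with Lemma 1 applied to the new populations, give
$$(\partial_sE_sF)^2\le D\int_{1\le|B|\le k}g_s^2\,dm\le CD\operatorname{Var}_sF$$
for every bounded $F$.

Take a finite partition of the observation space, with cell probabilities $\pi_i(s)$. The laws for $|s|<1$ are mutually absolutely continuous, so we may discard null cells. At each $s$, choose $F$ equal to $\pi_i'(s)/\pi_i(s)$ on cell $i$. This gives $\sum_i(\pi_i')^2/\pi_i\le CD$. The curve $(\sqrt{\pi_i(s)})_i$ therefore has length at most $C\sqrt D$.

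Taking the supremum over partitions bounds the Hellinger distance between the new endpoint laws. Removing the extra events gives $H^2\le CD$. Also $H^2\le2$, so the upper bound in (5) follows.

### B.2 Lower bound on the Hellinger distance

For a signed measure $\alpha\ll m$, write $\|\alpha\|^2=\int_{|B|\le k}(d\alpha/dm)^2dm$. Cauchy–Schwarz and (15) give
$$\|\alpha*\beta\|\le2^{k/2}\|\alpha\|\,\|\beta\|. \tag{17}$$
By (11),
$$g_{\pm1}(B)^2\le\|e^{\pm\kappa'}\|^2\int v(B+B')^2\,m(dB').$$
So, for $v$ supported on sizes at most $k$, Lemma 1 and (15) yield
$$E_\pm W_v^2\le C\|e^{\pm\kappa'}\|^2\int v^2\,dm. \tag{18}$$

Fix $j\le k$, and put $F=W_{u_j}$ and $a^2=D_1+\dots+D_{j-1}$. By (17), the part of $e^{\pm\kappa'}$ on sizes below $j$ has norm at most $C(1+a)^k$. Its part on size $j$ equals $\pm u_jm$ plus a remainder of norm at most $Ca^2(1+a)^k$. Only sizes below $j$ enter $g_{\pm1}(B)$ when $B\ne\emptyset$. Hence
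$$|E_\pm F\mp D_j|\le Ca^2(1+a)^k\sqrt{D_j},\qquad \operatorname{Var}_\pm F\le C(1+a)^{2k}D_j. \tag{19}$$

Assume $D>0$. Let $b=\min(b_0,D/k)$ for a small constant $b_0$, and take the least $j$ with $D_j\ge b$. Then $a^2\le kb$. For $b_0$ small enough, the error in (19) is at most $D_j/2$. Thus
$$E_+F-E_-F\ge D_j\ge c\min(1,D),\qquad E_\pm F^2\le C(D_j+D_j^2). \tag{20}$$

For any square-integrable $Z$, Cauchy–Schwarz gives
$$|E_+Z-E_-Z|\le H\,(2E_+Z^2+2E_-Z^2)^{1/2}. \tag{21}$$
With $Z=F$, we obtain $H^2\ge cD_j/(1+D_j)$. This completes part (a).

We also need a rule with small error when $D$ is large. Choose constants $b_1,\dots,b_k$ successively, each large in terms of $k,q,\varepsilon$ and its predecessors. If $D\ge\sum_jb_j$, take the least $j$ with $D_j\ge b_j$. By (19) and Chebyshev's inequality, the sign of $W_{u_j}$ has error probability at most $\varepsilon$ under each hypothesis.

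### B.3 Decision time

The cumulant and moment measures of a subwindow are restrictions of those of the full window. Disjoint windows contain disjoint sets of nonempty patterns. Stationarity therefore gives
$$D(T+T')\ge D(T)+D(T'). \tag{22}$$
Also, $D(T)\le|\kappa|\le2^kE|Y|\to0$ as $T\to0$. Thus $0<T_*<\infty$. For every positive integer $n$,
$$D(T_*/2n)\le1/n,\qquad D(2nT_*)\ge n.$$
The second inequality and the rule from B.2 prove the upper bound in (6).

For the lower bound, consider a rule with accuracy at least $1-\varepsilon$ and mean decision time $\bar t$. Force it to stop at time $T$. By Markov's inequality, its accuracy falls by at most $\bar t/T$. No test at time $T$ has accuracy above $(1+H)/2$. Consequently,
$$H\le\tfrac12-\varepsilon\ \text{ at time }T\quad\Longrightarrow\quad DT(\varepsilon)\ge\tfrac12\big(\tfrac12-\varepsilon\big)T. \tag{23}$$
By part (a), this applies at $T=T_*/2n$ for a sufficiently large constant $n$. ∎

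## Appendix C. Proof of Theorem 3

Global events could hide evidence carried only by rare outcomes. We first show that, when $D\ge\Delta^2$, a bounded readout captures the local evidence.

### C.1 Total variation for the local part

**Lemma 2.** *Suppose a local population has order at most $k$, satisfies $|\nu'|\le\Delta\nu$, and has $D\ge\Delta^2$. Then $TV\ge c\min(1,\sqrt D)$, where $c>0$ depends only on $k$ and $q$.*

The proof uses a fourth-moment bound in the spirit of global hypercontractivity [20]. We derive it by applying the Poincaré inequality to a square, as in [21].

*Proof.* For $D\ge1$, use $TV\ge H^2/2$ and Theorem 2. Assume from now on that $D\le1$, and define
$$\psi(S)=\int u(S+B)^2\,m(dB).$$
Then $\psi(\emptyset)=D$. By (15), $\int\psi\,dm\le2^kD$.

*Step 1: $\psi\le2^k\Delta^2$ for $m$-almost every nonempty pattern.* Let $\mathcal S$ send a pattern $U$ to the sum of point masses at $(S,U-S)$ over $S\subseteq U$. This map respects convolution, and $\mathcal S\kappa\ge\kappa\otimes1+1\otimes\kappa$. Exponentiating gives $\mathcal Sm\ge m\otimes m$.

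Moreover, $u^2m\le\Delta^2\kappa$, because $|\kappa'|\le\Delta\kappa$ and $\kappa\le m$. For every $\phi\ge0$ with $\phi(\emptyset)=0$, it follows that
$$\int\phi\psi\,dm\le\int u(U)^2\sum_{S\subseteq U}\phi(S)\,m(dU)\le\Delta^2\int\sum_{S\subseteq U}\phi(S)\,\kappa(dU)\le2^k\Delta^2\int\phi\,d\kappa.$$
The last inequality uses (2): within an event, at most $2^k$ subpatterns contain $S$. Since $\kappa\le m$, the claim follows. In particular,
$$\int\psi^2\,dm\le D^2+4^k\Delta^2D\le CD^2. \tag{24}$$

*Step 2: the readout $F$ in (20) satisfies $E_\pm F^4\le CD^2$.* Work under either hypothesis. For a Hilbert-valued polynomial functional $\Phi$, apply the inequality in (12) to $|\Phi|^2$. Using $\nabla|\Phi|^2=2\langle\Phi,\nabla\Phi\rangle+|\nabla\Phi|^2$ and $8xy\le x^2/2+32y^2$, we get
$$E|\Phi|^4\le2(E|\Phi|^2)^2+64E\Big(\int|\nabla_A\Phi|^2d\nu_\pm\Big)^2+4\int E|\nabla_A\Phi|^4d\nu_\pm. \tag{25}$$

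For $i,l\ge0$, define
$$X_{i,l}(A_1,\dots,A_i)=\int(\nabla_{A_1}\cdots\nabla_{A_{i+l}}F)^2\,\nu_\pm^l(dA_{i+1}\cdots dA_{i+l}),$$
$$M_{i,l}=\int E\,X_{i,l}^2\,d\nu_\pm^i,\qquad V_{i,l}=\int(E\,X_{i,l})^2\,d\nu_\pm^i.$$
Applying (25) in $L^2(\nu_\pm^l)$ and integrating gives
$$M_{i,l}\le2V_{i,l}+64M_{i,l+1}+4M_{i+1,l}.$$
These quantities vanish when $i+l>k$. Hence $EF^4=M_{0,0}\le C\sum_{i+l\le k}V_{i,l}$.

Since $D\le1$, (17) gives $\|e^{\pm\kappa'}\|\le C$. Equations (10) and (18) then imply
$$E(\nabla_{A_1}\cdots\nabla_{A_r}F)^2\le C\sum_{\emptyset\ne B_h\subseteq A_h}\psi(B_1+\dots+B_r).$$
Integrate the last $l$ variables, using $(\kappa\pm\kappa')^{*l}\le2^l\,l!\,m$ and (15). This yields
$$E\,X_{i,l}\le C\sum_{\emptyset\ne B_h\subseteq A_h,\ h\le i}\psi(B_1+\dots+B_i).$$
The sum has at most $2^{ki}$ terms. Squaring and integrating gives $V_{i,l}\le C\int\psi^2dm$. Now (24) proves the claim.

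*Step 3: clipping.* Let $F^\flat$ be $F$ clipped at $\pm R\sqrt D$. Step 2 gives $E_\pm(F-F^\flat)^2\le CD/R^2$. By (21) and $H^2\le CD$, clipping changes the difference of means by at most $CD/R$. For a large constant $R$, (20) therefore gives
$$cD\le E_+F^\flat-E_-F^\flat\le2R\sqrt D\;TV.\qquad∎$$

### C.2 Adding global events

**Part (a).** The local part satisfies $D(T)\le(T/\tau)\bar D$ for all $T$. For $T\le2\tau$, this follows from (22). For larger $T$, note that $\kappa'$ is carried by patterns of duration at most $\tau$. Each such pattern lies in one of at most $T/\tau$ windows $[i\tau,(i+2)\tau)$.

Now reveal the local spikes and the individual global events separately. This can only increase $H$. The global events that meet $[0,T)$ have total intensity at most $\Gamma(1+T/\tau)$. For Poisson processes,
$$H^2\le\int\big(\sqrt{d\nu_+}-\sqrt{d\nu_-}\big)^2\le2\Delta^2|\nu|.$$
Squared Hellinger distance is subadditive over independent observations. So Theorem 2 gives, for the whole population,
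$$H^2\le C(T/\tau)\bar D+2\Gamma\Delta^2(1+T/\tau).$$
Choose $\Delta_0$ and $c$ small, and apply (23) at $T=c\tau/(\bar D+\Delta^2)$.

**Part (b).** In a window of length $2\tau$, let $P_\pm$ be the laws of the local spikes and $Q_\pm$ those of the global spikes. The global event intensities $\omega_\pm$ have mass at most $3\Gamma$. Coupling the two event processes gives $TV(Q_+,Q_-)\le6\Gamma\Delta$.

The measure $Q_-=e^{\omega_--|\omega_-|1}$ has a convolution inverse $e^{|\omega_-|1-\omega_-}$, whose total variation norm is at most $e^{6\Gamma}$. Hence
$$\gamma:=TV(P_+*Q_+,\,P_-*Q_-)\ge e^{-6\Gamma}\,TV(P_+,P_-)-6\Gamma\Delta.$$
By Lemma 2, $\gamma\ge c\min(1,\sqrt{\bar D})$, provided that $\Delta\le\Delta_0$ and $\bar D\ge C\Delta^2$ for suitable constants.

Choose a set of observations whose probabilities under the two hypotheses differ by $\gamma$. The windows $[3i\tau,(3i+2)\tau)$ are independent and identically distributed, since no event meets two of them. Count how often the chosen set occurs, and compare the frequency with the midpoint of its two probabilities. By Hoeffding's inequality, $\lceil2\log(1/\varepsilon)/\gamma^2\rceil$ windows give error at most $\varepsilon$. This proves (b). Statement (7) follows from (a) and (b). ∎
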